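# Divergence of control randomization for fully nonlinear HJB equations: lower bounds for polynomial regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the regression scheme of Kharroubi, Langrené and Pham can diverge in high dimension, on uniformly elliptic problems and with exact regressions. The main model is a periodic uncertain volatility problem in dimension $d$, with variances in $[1-\delta,1+\delta]$, a uniform initial state, $N$ time steps and trigonometric polynomials of total degree $n$. For a basis affine in the control, the worst-case amplification of projection errors is $O(N)$ when $\delta\sqrt d<1$. It is exponential in $\min(n^2,N)$ when $d$ exceeds a threshold, which is of order $\delta^{-2}$ for small $\delta$. For $\delta\sqrt d\ge5$ we construct one smooth problem with value zero on which the estimated value tends to infinity and the estimated control stays suboptimal. This happens for every positive degree in the control, whenever $n\to\infty$ with $n^2\le cN$. Finally, in an uncertain correlation model with quartic polynomials and a control redrawn at each step, we find the exact power of $N$ at which the computed price of a Lipschitz payoff explodes.

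## 1 Introduction

Consider the Hamilton–Jacobi–Bellman (HJB) equation
$$
\frac{\partial v}{\partial t}+\sup_{a\in A}\Big\{\frac12\mathrm{tr}\big(\sigma\sigma^\top(a)D_x^2v\big)+f(t,x,a)\Big\}=0,\qquad v(1,x)=g(x).\tag{1.1}
$$
Its solution is the maximal expected value of $\int_t^1f(s,X_s,\alpha_s)ds+g(X_1)$ under the dynamics $dX_s=\sigma(\alpha_s)dW_s$.

Kharroubi, Langrené and Pham [6] compute $v$ by randomizing the control, using the BSDE representation of [8] and its discretization in [7]. We recall their algorithm.

Let $h=1/N$ and $t_i=ih$. The control is replaced by a jump process $I$ independent of $W$, and one simulates $X_{i+1}=X_i+\sigma(I_i)(W_{t_{i+1}}-W_{t_i})$. Write $P^au(x)=\mathbb E\,u(x+\sigma(a)W_h)$. The time-discrete problem is
$$
y_N=g,\qquad Q_i(x,a)=P^ay_{i+1}(x)+hf(t_i,x,a),\qquad y_i=\max_{a\in A}Q_i(\cdot,a).\tag{1.2}
$$
Let $\Pi$ be the least-squares projection on a space of basis functions of $(x,a)$, under the law of $(X_i,I_i)$. With exact regressions, the algorithm is
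$$
\hat y_N=g,\qquad \hat Q_i=\Pi\big[P^a\hat y_{i+1}+hf(t_i,\cdot,\cdot)\big],\qquad \hat y_i=\max_{a\in A}\hat Q_i(\cdot,a).\tag{1.3}
$$
It returns two estimates [6, Section 3.3]. The first is $P_1=\mathbb E\,\hat y_0(X_0)$. The second, $P_2$, is the expected discrete-time reward of a measurable feedback control $\hat a_i(x)\in\arg\max_a\hat Q_i(x,a)$.

The error analysis of (1.3) is left open in [6]. Proposition 2.2 there is stated for a different scheme, in which the regression is redone for every feedback control. It bounds the squared error by a sum of squared projection errors of the exact solution. A bound of that form for (1.3) would give an error $O(\sqrt N\,\varepsilon)$, where
$$
\varepsilon:=\max_{i<N}\|Q_i-\Pi Q_i\|_\infty .
$$

Our aim is to determine which bounds are possible. The first two results below concern $d$ coordinates with variances in $[1-\delta,1+\delta]$, periodic data, a uniform initial state, and trigonometric polynomials of total degree $n$.

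1. Let the basis be affine in the control. If $\delta\sqrt d<1$, the error is $O(N\varepsilon)$. If $d\ge d_0$, where $d_0=O(\delta^{-2})$ for small $\delta$, the error can exceed $e^{c\min(n^2,N)}\varepsilon$, and this exponent is sharp up to a constant factor. In that case no way of sending $n$ and $N$ to infinity gives convergence for all smooth data.

2. If $\delta\sqrt d\ge5$, there is one smooth problem with $v\equiv0$ and $\varepsilon\le Che^{-n^{3/2}/8}$ for which $P_1\ge e^{cn^2}$ and $P_2\le-c$ whenever $n$ is large and $n^2\le cN$. This holds even if the basis contains all functions of the control. With such a basis, the scheme is stable once $n^2\ge CN\log N$. Up to logarithms, it therefore needs $N^{d/2}$ basis functions in the state, as many as a grid of mesh $\sqrt h$ has points.

3. Divergence also occurs without periodicity, from a fixed initial state. We take an uncertain correlation model, polynomials of degree four and a control redrawn at each step. For an explicit Lipschitz payoff, $P_1=N^{\gamma-2+o(1)}$ whenever an explicit constant $\gamma\sim\delta\sqrt{2d/\pi}$ exceeds $2$.

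Section 2 constructs an unstable mode and proves the upper and lower bounds on the amplification. Section 3 treats the two fixed problems and compares the results with earlier work. Section 4 concludes.

## 2 Regression scheme

The following assumptions hold in this section and in Subsection 3.1.

1. We have $d\ge3$ and $0<\delta<1$. The measure $\nu$ is a symmetric probability on $[-1,1]$ whose support $J$ contains $\pm1$. Controls are $a=(a_0,\dots,a_d)\in A=J^{d+1}$, and $\sigma(a)=\mathrm{diag}(\sqrt{1+\delta a_j})_{1\le j\le d}$. The coordinate $a_0$ enters only the reward.

2. The data $f,g$ are $C^\infty$ and $2\pi$-periodic in each $x_j$. Time dependence of $f$ fits the framework of [6] by treating $t$ as a deterministic state variable.

3. $X_0$ is uniform on the torus $\mathbb T^d$ and independent of $(I,W)$. Each $I_i$ has law $\nu^{\otimes(d+1)}$. This covers Poisson randomization with any jump rate, started from its mark distribution.

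4. The basis consists of the real trigonometric polynomials with frequencies $|k|_1\le n$, multiplied by the polynomials in $a$ of total degree at most $r$, where $1\le r\le\infty$. The value $r=\infty$ means all functions of $a$, a finite-dimensional space when $J=\{-1,1\}$.

Modulo $2\pi$, $X_i$ is then uniform and independent of $I_i$. Hence $\Pi$ is the product of the Fourier truncation $\Pi_n$ and a projection in $a$. The data are bounded, so we do not localize the state.

We write $\langle u\rangle$ and $\|u\|$ for the mean and the $L^2$ norm under the uniform probability on $\mathbb T^d$. Positive constants $c,C$ and those in $O(\cdot)$ may depend on $d,\delta,\nu,r$, but never on $n,N$.

The *amplification factor* $\mathcal K(n,N)$ is the least constant such that, for all data $f,g$,
$$
\max_i\|\hat y_i-y_i\|\le\mathcal K(n,N)\,\varepsilon .
$$

### 2.1 An unstable mode

Call *roots* the $D:=d(d-1)$ vectors $\mathbf e_j-\mathbf e_l$, $j\ne l$. Define
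$$
\psi(x)=\Big|\sum_{j=1}^de^{\mathrm ix_j}\Big|^2-d=\sum_{k\text{ root}}e^{\mathrm ik\cdot x},\qquad \psi_j=\partial_{jj}\psi=-2\sum_{l\ne j}\cos(x_j-x_l),
$$
$$
\Theta=\sum_{j=1}^d|\psi_j|,\qquad \kappa_d=\frac{\langle\Theta\psi\rangle}{2D}.
$$
When $f=0$, the Hamiltonian in (1.1) maps $\psi$ to $-\psi+\frac\delta2\Theta$. The component of this function along $\psi$ is $(\delta\kappa_d-1)\psi$. So $\psi$ should grow when $\delta\kappa_d>1$ and the regression removes the higher harmonics of $\Theta$.

**Lemma 2.1.** *We have $-d\le\psi\le\psi(0)=D$, $\sum_j\psi_j=-2\psi$, and*
$$
\langle\psi\rangle=0,\quad\langle\psi^2\rangle=D,\quad\langle\psi^3\rangle=2(d-2)D,\quad\|\Theta\|\le\sqrt{2dD}.
$$
*Moreover*
$$
\kappa_d\ge\frac{2}{\pi(1+\sqrt3)}\,\frac{d-2}{\sqrt{d-1}} .
$$
*In particular, $\kappa_d>\sqrt d/5$ for $d\ge12$.*

*Proof.* The third moment counts ordered triples of roots with sum zero. Each choice of the first root leaves $2(d-2)$ choices for the second. The bound on $\Theta$ follows from $\|\psi_j\|^2=2(d-1)$. The other statements about $\psi$ are immediate.

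For $\kappa_d$, let $x$ be uniform, and put $q=d-1$ and $R=|\sum_{l\le q}e^{\mathrm ix_l}|$. Then
$$
\psi=R^2-q+2R\cos\theta,\qquad\psi_d=-2R\cos\theta,
$$
where $\theta$ is uniform and independent of $R$. Thus $\langle|\psi_d|\psi\rangle=\frac4\pi\mathbb E[R(R^2-q)]$. The variable $\xi=R^2/q$ has mean one, so
$$
\kappa_d=\frac{2\sqrt q}{\pi}\,\mathbb E\big[\sqrt\xi(\xi-1)\big]=\frac{2\sqrt q}{\pi}\,\mathbb E\Big[\frac{(\xi-1)^2}{1+\sqrt\xi}\Big].
$$
The moment formulas in dimension $q$ give $\mathbb E(\xi-1)^2=(q-1)/q$ and $\mathbb E(\xi-1)^3\le2\,\mathbb E(\xi-1)^2$. Under the probability with density proportional to $(\xi-1)^2$, the mean of $\xi$ is therefore at most $3$.

The function $1/(1+\sqrt\xi)$ is convex and decreasing. By Jensen's inequality, the last expectation is at least $\frac{q-1}{q(1+\sqrt3)}$. Finally, $(d-2)/\sqrt{d(d-1)}$ increases with $d$, so the last assertion follows by evaluating the bound at $d=12$. ∎

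For an integer $K\ge1$, write $u_K(x)=u(Kx)$. Let $\mathcal C_K$ be the space of real continuous functions on $\mathbb T^d$ that are invariant under coordinate permutations, translations along $(1,\dots,1)$, and translations by $\frac{2\pi}K\mathbb Z^d$. Let $\Lambda=\{k\in\mathbb Z^d:\sum_jk_j=0\}$.

**Lemma 2.2.** *When $f=0$, the steps of (1.2) and (1.3) preserve $\mathcal C_K$. Every $u\in\mathcal C_K$ has an orthogonal decomposition*
$$
u=m(u)+\lambda(u)\psi_K+w(u),
$$
*where $m(u),\lambda(u)\in\mathbb R$, and $w(u)$ has only frequencies $Kk$ with $k\in\Lambda$ and $|k|^2\ge|k|_1\ge4$. If $2K\le n<4K$, then $\Pi_nu=m(u)+\lambda(u)\psi_K$.*

*Proof.* The steps commute with translations and coordinate permutations. The translation invariances of $u$ place its frequencies in $K\Lambda$. On $\Lambda$ the norm $|k|_1$ is even, and it equals $2$ exactly at the roots. The roots form a single orbit under permutations, so their Fourier coefficients agree. ∎

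### 2.2 Projections

Let $\zeta$ have law $\nu$. For $s\ge0$, define
$$
\rho(s)=\mathbb E\,e^{-s(1+\delta\zeta)},\qquad\beta(s)=e^{-s}\,\frac{\mathbb E[\zeta\sinh(\delta s\zeta)]}{\mathbb E\,\zeta^2}.
$$
The Fourier multiplier of $P^a$ is $\prod_je^{-s_j(1+\delta a_j)}$, where $s_j=hk_j^2/2$. Projecting it on affine functions of $a$ shows that, for $r=1$,
$$
\Pi[P^au]=\Pi_n\Big(Mu+\sum_{j=1}^da_jB_ju\Big),\tag{2.1}
$$
where $M$ and $B_j$ have the multipliers
$$
M(k)=\prod_j\rho(s_j),\qquad B_j(k)=-\beta(s_j)\prod_{l\ne j}\rho(s_l).
$$

**Lemma 2.3.** *The function $\rho$ is decreasing, and*
$$
e^{-s}\le\rho(s)\le e^{-(1-\delta)s},\qquad\delta se^{-s}\le\beta(s)\le\delta se^{-(1-\delta)s},\tag{2.2}
$$
$$
\sum_j|B_j(k)|\le\delta\,(1-M(k)).\tag{2.3}
$$

*Proof.* Monotonicity is clear. By symmetry, $\rho(s)=e^{-s}\mathbb E\cosh(\delta s\zeta)$. Also
$$
\delta s\zeta^2\le\zeta\sinh(\delta s\zeta)\le\zeta^2\sinh(\delta s)\le\zeta^2\delta se^{\delta s}.
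$$
This proves (2.2). Next,
$$
\beta(s)\le\delta e^{-s}\sinh s=\delta(1-e^{-s}\cosh s)\le\delta(1-\rho(s)).
$$
Hence $\sum_j|B_j(k)|\le\delta\sum_j(1-\rho(s_j))\prod_{l<j}\rho(s_l)$, and this sum telescopes to (2.3). ∎

We can now bound the amplification from above. Part (ii) below is a discrete form of the classical Cordes argument; see [11] for its use in HJB discretizations.

**Proposition 2.1** [upper bounds].

*(i) If $r=1$, then $\mathcal K(n,N)\le N\exp\big(\delta\sqrt d\,\min(n^2,N)\big)$.*

*(ii) If $r=1$ and $\delta\sqrt d<1$, then $\mathcal K(n,N)\le N/(1-\delta\sqrt d)$.*

*(iii) If $r=\infty$, $N\ge2$ and $n^2\ge CN\log N$, then $\mathcal K(n,N)\le3N$.*

*Proof.* Put $e_i=\hat y_i-y_i$. Then $e_N=0$ and
$$
\hat Q_i-Q_i=\Pi[P^ae_{i+1}]+(\Pi Q_i-Q_i).\tag{2.4}
$$
Let $r=1$. The term $\Pi_nMe_{i+1}$ in (2.1) does not depend on $a$. Taking maxima therefore gives
$$
e_i=\Pi_nMe_{i+1}+R_i,\qquad|R_i|\le\sum_j|\Pi_nB_je_{i+1}|+\varepsilon .
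$$
By the Cauchy–Schwarz inequality, Parseval's identity and (2.3),
$$
\|R_i\|\le\delta\sqrt d\,\|(1-M)\Pi_ne_{i+1}\|+\varepsilon.\tag{2.5}
$$
For $|k|_1\le n$, (2.2) gives $0\le1-M(k)\le\min(1,hn^2)$. Thus
$$
\|e_i\|\le\big(1+\delta\sqrt d\min(1,hn^2)\big)\|e_{i+1}\|+\varepsilon,
$$
which proves (i).

For (ii), write
$$
(1-M)\Pi_ne_{i+1}=\sum_{l=i+1}^{N-1}(1-M)M^{l-i-1}\Pi_nR_l .
$$
At each frequency this is a convolution in time with a kernel of $\ell^1$ norm at most one. Hence $\sum_i\|(1-M)\Pi_ne_{i+1}\|^2\le\sum_i\|R_i\|^2$. Inserting this in (2.5) gives
$$
\Big(\sum_i\|R_i\|^2\Big)^{1/2}\le\frac{\sqrt N\,\varepsilon}{1-\delta\sqrt d}.
$$
Since $\|e_i\|\le\sum_l\|R_l\|$, (ii) follows.

For (iii), we have $\|\Pi_nP^au\|_\infty\le(1+\eta)\|u\|_\infty$, where
$$
\eta=\sum_{|k|_1>n}e^{-(1-\delta)h|k|^2/2}\le C'N^{d/2}\exp\Big(-\frac{(1-\delta)n^2}{4dN}\Big).
$$
For $C$ large enough, $\eta\le1/N$. Then (2.4) gives $\|e_i\|_\infty\le(1+1/N)\|e_{i+1}\|_\infty+\varepsilon$, and we iterate. ∎

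### 2.3 Exponential amplification

In this subsection $r=1$. When $f=0$, a step of (1.3) is
$$
Su=\Pi_nMu+\sum_j|\Pi_nB_ju|.
$$
Note that $\langle Su\rangle\ge\langle u\rangle$ for every $u$.

Put $\beta_*(s)=\rho(s)\beta(s)$. Since $\pm1\in J$, we have $\beta_*(s)=e^{-2(1-\delta)s+o(s)}$ as $s\to\infty$. We can therefore fix $s_0\ge1/(1-\delta)$, depending only on $\delta$ and $\nu$, such that
$$
4\delta se^{-4(1-\delta)s}\le\beta_*(s)/60\qquad\text{for }s\ge s_0.\tag{2.6}
$$
Let $d_0$ be the least integer $d_0\ge12$ with $0.3\,\delta\sqrt{d_0}\ge e^{12s_0}$. When $\delta\le1/4$, (2.2) allows the choice $s_0=6$. Then $d_0\le C_0/\delta^2$ for an absolute constant $C_0$, which is very large and has not been optimized.

Given $n\ge2$ and $N$, set
$$
K=\min\big(\lfloor n/2\rfloor,\lceil\sqrt{2s_0N}\,\rceil\big),\qquad s=hK^2/2.\tag{2.7}
$$
Then $2K\le n$, $s\le4s_0$ and $K^2\ge\min(n^2,N)/9$. Moreover, either $n<4K$ or $s\ge s_0$. In the first case the projection removes the higher harmonics. In the second case the Gaussian step damps them.

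**Lemma 2.4** [invariant cone]. *Let $d\ge d_0$ and*
$$
\mathcal V=\{u\in\mathcal C_K:\|w(u)\|\le6\sqrt D\,\lambda(u)\}.
$$
*Then $S\mathcal V\subset\mathcal V$. For $u\in\mathcal V$ and every integer $L\ge0$,*
$$
\lambda(S^Lu)\ge e^{Ls}\lambda(u),\qquad m(S^Lu)\ge m(u)+c\,(e^{Ls}-1)\lambda(u).
$$

*Proof.* Write $u=m+\lambda\psi_K+w$, and abbreviate $\rho=\rho(s)$, $\beta_*=\beta_*(s)$. We first show that
$$
\sum_j\|\Pi_nB_jw\|\le\frac{\sqrt d\,\beta_*}{60}\,\|w\|.\tag{2.8}
$$
If $n<4K$, the left side is zero. Otherwise $s\ge s_0$. For $|k|^2\ge4$, (2.2) and (2.6) then give
$$
\sum_j|B_j(Kk)|\le\delta s|k|^2e^{-(1-\delta)s|k|^2}\le4\delta se^{-4(1-\delta)s}\le\beta_*/60,
$$
and (2.8) follows as (2.5) did.

Every nonzero $k\in\Lambda$ has at least two nonzero coordinates, so $\|Mw\|\le\rho^2\|w\|$. Also $M\psi_K=\rho^2\psi_K$ and $B_j\psi_K=\beta_*\psi_j(K\cdot)$. Since $\lambda\ge0$, we obtain
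$$
Su=m+\rho^2\lambda\psi_K+\beta_*\lambda\Theta_K+\Pi_nMw+R,\qquad\|R\|\le0.1\sqrt d\,\beta_*\lambda\sqrt D .
$$
The term $\Pi_nMw$ is orthogonal to $1$ and $\psi_K$. By Lemma 2.1,
$$
\lambda(Su)\ge\big(\rho^2+2\kappa_d\beta_*-0.1\sqrt d\,\beta_*\big)\lambda\ge\big(\rho^2+0.3\sqrt d\,\beta_*\big)\lambda,
$$
$$
\|w(Su)\|\le\big(6\rho^2+(\sqrt2+0.1)\sqrt d\,\beta_*\big)\lambda\sqrt D\le6\sqrt D\,\lambda(Su).
$$
Thus $Su\in\mathcal V$. By (2.2), the choice of $d_0$, and the convexity of $e^{3s}$ on $[0,4s_0]$,
$$
\rho^2+0.3\sqrt d\,\beta_*\ge e^{-2s}(1+se^{12s_0})\ge e^s .
$$

Finally, the Fourier coefficient of $\Pi_nB_1u$ at $K(\mathbf e_1-\mathbf e_2)$ is $-\beta_*\lambda$. Hence
$$
m(Su)\ge m+\langle|\Pi_nB_1u|\rangle\ge m+\beta_*\lambda .
$$
Sum this over $L$ steps and use $\beta_*/(e^s-1)\ge\delta e^{-12s_0}$. ∎

From now on, $\chi:\mathbb R\to[0,1]$ is a fixed smooth function, supported in $(1,2)$ and equal to $1$ on $[5/4,7/4]$.

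**Theorem 2.1.** *Let $r=1$ and $d\ge d_0$.*

*(i) If $\min(n,N)$ is large enough, then $\mathcal K(n,N)\ge c\exp\big(\min(n^2,N)/18\big)$.*

*(ii) For any sequences $n_p\to\infty$ and $N_p\to\infty$, there are smooth periodic data, independent of $p$, such that $\limsup_pP_1=+\infty$.*

*Proof.* (i) Take $f=0$ and $g=\psi_K$. Lemma 2.4 gives $\|\hat y_0\|\ge\sqrt D\,e^{K^2/2}$. On the other hand, $y_i\in\mathcal C_K$ and $|y_i|,|Q_i|\le D$. By (2.1) and (2.2),
$$
\|\Pi Q_i\|_\infty\le D\sum_{k\in\Lambda,\ K|k|_1\le n}(1+s|k|^2)\,e^{-(1-\delta)s|k|^2}\le C,
$$
because either the sum has $D+1$ terms or $s\ge s_0$. So $\varepsilon\le C$, which proves (i).

(ii) Let $K_p$ be given by (2.7), so that $K_p\to\infty$. Pass to a subsequence with $K_1\ge2$ and $K_{p+1}\ge\max(2N_p,K_p^2)$. Take $g=0$ and
$$
f(t,x)=\sum_pe^{-K_p}\,\chi\big(K_p(1-t)\big)\,\psi(K_px).
$$
The series converges uniformly with all its derivatives.

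Fix a large $p$, run the scheme with $(n_p,N_p)$, and write $K=K_p$. The terms of index greater than $p$ vanish on the time grid. Those of smaller index vanish when $1-t\le K^{-1/2}$. In this range of times,
$$
\hat y_i=S\hat y_{i+1}+he^{-K}\chi\big(K(1-t_i)\big)\psi_K,
$$
so $\hat y_i\in\mathcal V$.

Since $h\le8s_0/K^2$, at least $1/(4Kh)$ grid points satisfy $\chi(K(1-t_i))=1$. Once these have been passed, $\lambda(\hat y_i)\ge e^{-K}/(4K)$. The range $2/K\le1-t_i\le K^{-1/2}$ contains $L\ge K^{-1/2}/(2h)$ further steps, and $Ls\ge K^{3/2}/4$. Since $\langle f(t,\cdot)\rangle=0$, the mean of $\hat y_i$ does not decrease at any step of the backward induction. Lemma 2.4 therefore gives
$$
P_1\ge c\,K^{-1}e^{-K}\big(e^{K^{3/2}/4}-1\big),
$$
which tends to infinity. ∎

## 3 Applications

The data in Theorem 2.1 depend on the numerical parameters, or on their sequence. We now give two fixed problems, in much lower dimension.

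### 3.1 Uncertain volatility model

Assume that $\delta\kappa_d>1$. By Lemma 2.1 this holds if $\delta\sqrt d\ge5$. The volatility range $[0.1,0.2]$ used in [6] corresponds, after scaling, to $\delta=3/5$. For this value the lemma shows that $d\ge55$ suffices.

Let $\chi_*:[0,1]\to[0,1]$ be smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,1]$. Put $H=(D-\psi)^2$ and $\epsilon_l=\exp(-2^{3l/2})$. Take $g=0$ and
$$
f(t,x,a)=-\chi_*(t)\sum_{j=1}^d(1-a_j)-(1+a_0)\sum_{l\ge2}\epsilon_l\,\chi\big(2^l(1-t)\big)\,H(2^lx).\tag{3.1}
$$
This function is smooth. The terms of the second sum have disjoint supports in time, all contained in $(1/2,1)$.

**Theorem 3.1.** *Let $\delta\kappa_d>1$ and $1\le r\le\infty$. For the data (3.1), we have $v\equiv0$, $y_i\equiv0$ and $\varepsilon\le Che^{-n^{3/2}/8}$. There are $n_0$ and $c>0$ such that, whenever $n\ge n_0$ and $n^2\le cN$,*
$$
P_1\ge e^{cn^2}\qquad\text{and}\qquad P_2\le-c .
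$$

*Proof.* The reward is nonpositive and vanishes at $a=(-1,1,\dots,1)$. So $v$ and $y_i$ vanish, and $Q_i=hf(t_i,\cdot,\cdot)$, which is affine in $a$.

We may assume $n\ge16$. Let $K=2^l$ be the power of two with $2K\le n<4K$, and put $s=hK^2/2\le n^2/(8N)$. By the choice of $n_0$ and $c$, we can make $K$ as large and $s$ as small as needed.

*Step 1: the projected reward.* The trigonometric polynomial $H$ has total degree $4$. For $l'<l$, the projection $\Pi_n$ fixes $H(2^{l'}\cdot)$. For $l'>l$, it replaces $H(2^{l'}\cdot)$ by its mean. In both cases the result is nonnegative, so the term contributes zero after maximization over $a_0$. It also follows that $\varepsilon\le Ch\epsilon_l\le Che^{-n^{3/2}/8}$.

For the remaining term, Lemmas 2.1 and 2.2 give
$$
\Pi_nH_K=D^2+D-2(D-d+2)\psi_K .
$$
At $x=0$ this equals $-D(d^2-3d+3)<0$. Maximization over $a_0$ therefore produces a spurious reward $h\epsilon_l\chi(K(1-t_i))G_K$, where
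$$
G=2\big(2(D-d+2)\psi-D^2-D\big)^+ .
$$
The function $G$ is nonnegative, not identically zero, and supported in $\{\psi>0\}$. Hence $\langle G\psi\rangle>0$.

*Step 2: the recursion.* By induction, $\hat y_i\in\mathcal C_K$. Write $\Pi_n\hat y_i=m_i+\lambda_i\psi_K$. Uniformly in $x$ and $a$,
$$
P^a\psi_K(x)=\sum_{j\ne j'}e^{-s(2+\delta a_j+\delta a_{j'})}\cos K(x_j-x_{j'})=\Big[(1-2s)\psi+\delta s\sum_ja_j\psi_j\Big](Kx)+O(s^2).
$$
The projection in $a$ fixes affine functions, preserves independence of $a_0$, and is bounded in the supremum norm. Apart from the term in $(x,a_0)$ treated in Step 1, $\hat Q_i(x,a)$ therefore equals
$$
m_{i+1}+\lambda_{i+1}\Big[(1-2s)\psi+\delta s\sum_ja_j\psi_j\Big](Kx)+O\big(|\lambda_{i+1}|s^2+h\chi_*(t_i)\big).\tag{3.2}
$$
If $\lambda_{i+1}\ge0$, maximizing over $a$ gives
$$
\hat y_i=m_{i+1}+\lambda_{i+1}\big[(1-2s)\psi_K+\delta s\Theta_K\big]+h\epsilon_l\chi\big(K(1-t_i)\big)G_K+O\big(\lambda_{i+1}s^2+h\chi_*(t_i)\big).\tag{3.3}
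$$
Put $\mu=\delta\kappa_d-1>0$. For small $s$, the components of (3.3) along $\psi_K$ and $1$ satisfy
$$
\lambda_i\ge(1+\mu s)\lambda_{i+1}+c\,h\epsilon_l\chi\big(K(1-t_i)\big)-Ch\chi_*(t_i),\tag{3.4}
$$
$$
m_i\ge m_{i+1}+c\,s\lambda_{i+1}-Ch.\tag{3.5}
$$

*Step 3: the value estimate.* As long as $t_i\ge1/2$, the last term of (3.4) is absent and $\lambda_i\ge0$. At least $1/(4Kh)$ grid points in $(3/4,1)$ satisfy $\chi(K(1-t_i))=1$. They raise $\lambda_i$ to at least $c\epsilon_l/K$.

The interval $[1/2,3/4]$ contains at least $N/5$ grid points. Each of them multiplies $\lambda_i$ by at least $1+\mu s\ge e^{\mu s/2}$. After these steps,
$$
\lambda_i\ge cK^{-1}\exp\big(\mu K^2/20-K^{3/2}\big)\ge e^{\mu K^2/40}.
$$
From then on $\mu s\lambda_{i+1}\ge Ch$, because $s=hK^2/2$. By (3.4), the lower bound persists down to $i=0$. Summing (3.5) gives
$$
P_1=m_0\ge cK^2e^{\mu K^2/40}-C .
$$
Since $K>n/4$, this proves the first inequality.

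*Step 4: the control estimate.* Let $t_i\le1/4$, and put $\hat a=\hat a_i(x)$ and $L_i(x)=\sum_{j\ge1}(1-\hat a_j)$. Compare $\hat a$ with $(\hat a_0,-1,\dots,-1)$ in (3.2). As $\lambda_{i+1}\ge1$, we get
$$
-C(s+K^{-2})\le\sum_j(\hat a_j+1)\psi_j(Kx)\le-4\psi(Kx)+2dL_i(x).
$$
Hence $\psi_K\le1+dL_i$. Let $\Phi=(\psi+d)(\psi-1)$. Since $0\le\psi+d\le d^2$,
$$
\Phi_K\le d^3L_i,\qquad\text{while}\qquad\langle\Phi\rangle=d(d-2)>0.\tag{3.6}
$$

Let $\hat X$ be the chain started from $X_0$ and driven by the feedbacks $\hat a_i$. Put $\bar L_i=\mathbb E\,L_i(\hat X_i)$. For a nonzero frequency $k$ of $\Phi$, let $z_i=\mathbb E\,e^{\mathrm iKk\cdot\hat X_i}$. Then $z_0=0$.

Conditionally on $\hat X_i$, one step multiplies this exponential in mean by $\exp(-s\sum_j(1+\delta\hat a_j)k_j^2)$. That factor differs from $e^{-s(1+\delta)|k|^2}$ by at most $s|k|^2L_i(\hat X_i)$. Thus $|z_{i+1}|\le e^{-s}|z_i|+Cs\bar L_i$, and
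$$
\sum_{t_i\le1/4}|z_i|\le C\sum_{t_i\le1/4}\bar L_i .
$$
Now evaluate (3.6) at $\hat X_i$, expand $\Phi$ in its finite Fourier series, take expectations and sum over $t_i\le1/4$. This gives $d(d-2)N/4\le C\sum_{t_i\le1/4}\bar L_i$. By (3.1),
$$
P_2\le-h\sum_{t_i\le1/4}\bar L_i\le-c.\qquad∎
$$

Three consequences follow.

First, $P_2$ is bounded, so the mid-estimate $\max(P_2,(P_1+P_2)/2)$ proposed in [6] also tends to infinity.

Second, let $r=\infty$. By Proposition 2.1(iii), $P_1\to0$ on this same problem when $n^2\ge CN\log N$. The degree required is thus $\sqrt N$, up to a factor $\sqrt{\log N}$. For a fixed large $n$, refining the time grid turns an accurate estimate into an exponentially large one.

Third, clipping $\hat Q_i$ at a fixed level $\pm C_y$, as in [6, Section 2.2], does not make the error vanish uniformly in time. Indeed, (3.3) gives $\|\hat y_i\|_\infty\le C(\|\hat y_{i+1}\|+h)$. Consider the first step $i$ of the backward induction at which clipping changes $\hat y_i$. The two schemes agree at step $i+1$, and there $\|\hat y_{i+1}\|\ge C_y/C-h$. If there is no such step, the bound on $P_1$ applies. The maximal $L^2$ error of the clipped scheme is therefore at least $\min(C_y/C-h,\,e^{cn^2})$.

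### 3.2 Uncertain correlation model

We now leave the periodic setting. The notation of this subsection is local to it.

Let $d\ge1$, $0<\delta<1$ and $x=(x',x'')\in\mathbb R^d\times\mathbb R^d$. Consider
$$
dX'=\sqrt{1+\delta\alpha}\,dW',\qquad dX''=\sqrt{1-\delta\alpha}\,dW'',\qquad X_0=0,\qquad\alpha\in\{-1,1\}.
$$
The coordinates of $(X'\pm X'')/\sqrt2$ form $d$ pairs of Brownian motions with one common uncertain correlation $\delta\alpha$. Take $f=0$ and the Lipschitz payoff
$$
g(x)=\big||x'|-|x''|\big| .
$$
Since $g(x)\le|x|$, the true price lies in $[0,\sqrt{2d}]$, in continuous and in discrete time.

Draw the $I_i$ independently and uniformly from $\{-1,1\}$. This is the limit of Poisson randomization as the jump rate tends to infinity. Run (1.3) with all polynomials in $(x,a)$ of total degree at most four.

**Theorem 3.2.** *In this setting, let*
$$
\gamma=\frac{2\delta}{\sqrt\pi}\,\frac{\Gamma((d+1)/2)}{\Gamma(d/2)} .
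$$
*If $\gamma>2$, then $P_1=N^{\gamma-2+o(1)}$ as $N\to\infty$. If $\gamma<2$, then $P_1$ stays bounded.*

For the correlation bounds $\pm0.8$ of [6, Section 3.2], the price diverges from $d=11$ on. For $d=50$, the exponent $\gamma-2$ is about $2.5$.

Put
$$
z=|x|^2,\qquad w=|x'|^2-|x''|^2,\qquad\Box=\Delta_{x'}-\Delta_{x''}.
$$
Call a function *invariant* if it is unchanged by orthogonal maps of $x'$, by orthogonal maps of $x''$, and by the exchange of $x'$ and $x''$. The invariant polynomials of degree at most four are spanned by $1,z,z^2,w^2$. We have
$$
\Box z=0,\quad\Box z^2=8w,\quad\Box w^2=8(d+1)w,\quad\Box w=4d,\quad\Delta w=0.\tag{3.7}
$$
For such a polynomial $p$, we can therefore define the number $\ell(p)$ by $\Box p=\ell(p)w$.

**Lemma 3.1.** *Let $\Pi_*$ be the projection on polynomials of degree at most four under the standard Gaussian law on $\mathbb R^{2d}$. Then $\frac\delta2\ell(\Pi_*|w|)=\gamma$ and $\ell(\Pi_*g)>0$.*

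*Proof.* Expectations in this proof are Gaussian. The Gaussian density $\varphi$ satisfies $\Box^2\varphi=(w^2-4z+4d)\varphi$. If $u$ is invariant, then $\Box^2\Pi_*u=4d\,\ell(\Pi_*u)$, and integration by parts gives
$$
4d\,\ell(\Pi_*u)=\mathbb E\big[u\,(w^2-4z+4d)\big].\tag{3.8}
$$
We also use that $\mathbb E[zu]=(2d+k)\mathbb E\,u$ when $u$ is positively homogeneous of degree $k$.

The variable $w$ has the law of $2|U|\xi$, where $U\in\mathbb R^d$ and $\xi\in\mathbb R$ are independent standard Gaussians. Hence $\frac\delta2\mathbb E|w|=\gamma$ and $\mathbb E|w|^3=8(d+1)\mathbb E|w|$. For $u=|w|$, the right side of (3.8) is then $4d\,\mathbb E|w|$. This proves the first claim.

For $u=g$, the right side of (3.8) is $\mathbb E[gw^2]-(4d+4)\mathbb E\,g$. The variable $\omega=|w|/z$ is independent of $z$, and
$$
g=\sqrt z\;\omega\,\big(1+\sqrt{1-\omega^2}\big)^{-1/2}.
$$
The last factor increases with $\omega$. Chebyshev's association inequality, under the law weighted by $\omega$, gives
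$$
\frac{\mathbb E[gw^2]}{\mathbb E\,g}\ge\frac{\mathbb E\,z^{5/2}}{\mathbb E\,z^{1/2}}\cdot\frac{\mathbb E\,\omega^3}{\mathbb E\,\omega}=(2d+1)(2d+3)\cdot\frac2{d+2}>4d+4.\qquad∎
$$

*Proof of Theorem 3.2.* Put $M=(P^{1}+P^{-1})/2$ and $B=(P^1-P^{-1})/2$, where the superscripts denote the two controls. Let $\Pi_i^k$ be the projection on polynomials in $x$ of degree at most $k$, under the law of $X_i$. Since $I_i$ is independent of $X_i$ and $a^2=1$, for $1\le i<N$ we have
$$
\hat y_i=\Pi_i^4M\hat y_{i+1}+\big|\Pi_i^3B\hat y_{i+1}\big| .
$$
The law of $X_i$ is invariant, and by induction so is $\hat y_i$. The polynomial $\Pi_i^3B\hat y_{i+1}$ is unchanged by the orthogonal maps and changes sign under the exchange. It is therefore a multiple $b_iw$. Thus
$$
\hat y_i=p_i+|b_i||w|,
$$
where $p_i$ is an invariant polynomial of degree at most four.

The projections preserve means, and $B\hat y_1(0)=0$. Consequently
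$$
P_1=\mathbb E\,g(X_N)+\sum_{i=1}^{N-1}|b_i|\,\mathbb E|w(X_i)|,\qquad c\,t_i\le\mathbb E|w(X_i)|\le Ct_i.\tag{3.9}
$$

*The recursion.* On polynomials, $M=e^{h\Delta/2}\cosh(\delta h\Box/2)$ and $B=e^{h\Delta/2}\sinh(\delta h\Box/2)$. By (3.7), $\ell(Mp_i)=\ell(p_i)$ and $Bp_i=\lambda_iw$, where $\lambda_i:=\frac{\delta h}2\ell(p_i)$. For $1\le i\le N-2$, this gives
$$
\lambda_i=\lambda_{i+1}+\frac{\gamma_i}i|b_{i+1}|,\qquad b_i=\lambda_{i+1}+\theta_i|b_{i+1}|,\tag{3.10}
$$
where $\gamma_i=\frac\delta2t_i\,\ell(\Pi_i^4M|w|)$ and $\theta_iw=\Pi_i^3B|w|$.

Rescale space by $\sqrt{t_i}$. The time step becomes $1/i$, so $\gamma_i$ and $\theta_i$ do not depend on $N$. Given $I$, the rescaled $X_i$ is Gaussian with variances $1\pm\frac\delta i\sum_{l<i}I_l$. It converges in law to a standard Gaussian, with all moments bounded. The rescaled functions $M|w|$ and $B|w|$ converge locally uniformly to $|w|$ and $0$, and are bounded by $C(1+z)$. The Gram matrices and right-hand sides of the regressions therefore converge. By Lemma 3.1,
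$$
\gamma_i\to\gamma,\qquad\theta_i\to0\qquad(i\to\infty).\tag{3.11}
$$

*The first step.* The same argument gives $\ell(p_{N-1})\to\ell(\Pi_*g)>0$. So $ch\le\lambda_{N-1}\le Ch$ for large $N$.

Let $\varphi_N$ be the density of $X_{N-1}$. It is a mixture of centered Gaussian densities with variances in a fixed compact subset of $(0,\infty)$. The operator $B$ is symmetric for Lebesgue measure, and $P^{\pm1}-\mathrm{Id}$ is the integral over $[0,h]$ of the semigroup applied to its generator. Hence
$$
|b_{N-1}|\le C\Big|\int g\,B(w\varphi_N)\,dx\Big|\le Ch\int(1+|x|)\,\big|D_x^2(w\varphi_N)\big|\,dx\le Ch .
$$

*Growth.* Let $q_i=|b_i|/\lambda_i$. We have shown that $q_{N-1}\le C_1$ for some constant $C_1\ge2$. By (3.10),
$$
q_i=\frac{|1+\theta_iq_{i+1}|}{1+\gamma_iq_{i+1}/i}.
$$
Fix $\eta\in(0,1)$. By (3.11), there is $i_0$, independent of $N$, such that for $i\ge i_0$ we have $\gamma_i>0$ and $|\gamma_i-\gamma|\le\eta$, and $0\le q_{i+1}\le C_1$ implies $|q_i-1|\le\eta$. By induction,
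$$
\lambda_i/\lambda_{i+1}=1+\frac{\gamma+O(\eta)}i\qquad(i_0\le i\le N-3).
$$
It follows that, for $i_0\le i\le N-2$,
$$
c_\eta\,h\,(N/i)^{\gamma-C\eta}\le|b_i|\le C_\eta\,h\,(N/i)^{\gamma+C\eta}.
$$
The upper bound also holds for $i=N-1$, and (3.10) extends it to the finitely many $i<i_0$. By (3.9),
$$
c_\eta N^{\gamma-2-C\eta}\le P_1\le\sqrt{2d}+C_\eta N^{\gamma-2+C\eta}\sum_{i=1}^{N-1}i^{1-\gamma-C\eta}.
$$
Since $\eta$ is arbitrary, both claims follow. ∎

### 3.3 Comparisons with earlier work

Least-squares value iteration is known to diverge on some Markov decision problems, as shown by Tsitsiklis and Van Roy [12]. Wang, Foster and Kakade [14] prove lower bounds exponential in the horizon for linear function approximation. In those examples, the transitions and features are designed for the purpose. Here the transitions are Gaussian steps of a fixed uniformly elliptic model, the horizon is fixed, and the bases are standard.

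On the positive side, regression under the law of the process is stable for optimal stopping [13]. Munos and Szepesvári [10] bound the error of fitted value iteration by the inherent Bellman error of the whole regression space, which $\varepsilon$ does not control. Balata and Palczewski [1] note the lack of a convergence proof for control randomization. For a related regress-later scheme, they bound the error by the projection error of the exact value function, with a constant exponential in $N$. Theorem 2.1, with $n^2\ge N$, shows that an exponential constant is unavoidable for (1.3).

Recently, Mou [9] used ellipticity to obtain oracle inequalities for a modified fitted $q$-learning algorithm, when only the drift is controlled. Theorem 3.1 shows that ellipticity gives no such guarantee for (1.3) when the volatility is controlled.

The lower bounds of Glasserman and Yu [3], and the divergence under time refinement found by Javeed and Milz [5], come from sampling error. They disappear when expectations are exact, as they are here.

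For Fourier methods, Bardos and Tadmor [2] prove convergence to smooth solutions of Burgers' equation and instability after shocks form. In Theorem 3.1 the solution is identically zero. The reduction to one symmetric shell of wave vectors is a standard device in equivariant bifurcation theory [4].

## 4 Conclusion

The projection estimate of [6] cannot be extended to the algorithm implemented there, even for smooth uniformly elliptic problems. In the periodic model with a basis affine in the control, stability is lost at a dimension of order $\delta^{-2}$ for small $\delta$. Beyond that dimension, the amplification is exponential in $\min(n^2,N)$. If $\delta\sqrt d\ge5$ and the basis contains all functions of the control, the degree must be of order $\sqrt N$, up to a logarithm.

Three questions remain open.

- For the affine basis, what is the exact threshold in $\delta\sqrt d$?
- Is the logarithm in Proposition 2.1(iii) necessary?
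- The examples rely on symmetries of the data. Does divergence also occur for generic data?
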